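# When the Copilot Does Not Know the Goal: Sharp Limits on Stability-Preserving Safety Filters for Fully Actuated Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A safety filter can destroy the convergence of the controller it supervises. Predictive safety–stability filters prevent this by building the goal into the filter. This paper determines what is achievable when only the supervised controller, the *pilot*, knows the goal. We consider fully actuated discrete-time plants of dimension $n\ge3$ with state constraints, and filters that observe the pilot only at the states actually visited. The pilot converges to a safe goal at rate $\rho$ in an unknown quadratic norm whose matrix has condition number at most $\kappa$. For every closed convex safe set with non-empty interior, other than the whole space, there is a sharp threshold $\rho_*=2\sqrt\kappa/(\kappa+1)$. Below it, Euclidean projection preserves exponential stability at a dimension-free rate. Above it, every filter needs at least of order $\Lambda^n$ steps in the worst case to reduce the error by a fixed factor, where $\Lambda=(\rho\sqrt\kappa-1)/\sqrt{1-\rho^2}>1$. Memory, computation and randomisation do not remove this bound. For a single affine constraint, we construct a filter that attains $\Lambda^n$ up to a polynomial factor. For a general convex safe set and any prior knowledge of the norm, the optimal settling time is bounded on both sides in terms of one covering number. We also find the exact exponential base for a spherical obstacle when the norm is known to be Euclidean.

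**Keywords:** Safety filter; Safety and stability; Black-box controller; Fundamental limits

## 1 Introduction

Safety filters make it possible to deploy a controller that has not been verified. A filter based on a control barrier function (CBF) [2] or on model predictive control (MPC) [3] receives each command and corrects it when a constraint is at risk. Much of its appeal comes from modularity, since the same filter can supervise a learned policy or a human operator without knowing the task [4].

However, the corrections can prevent the task from being completed. CBF-based filters can create undesired equilibria, limit cycles and unbounded trajectories [5, 6]. Instability occurs even for linear systems with one affine constraint [7]. Conditions that exclude such behaviour are available for particular filters and a known nominal controller [7, 8].

Another approach enforces stability inside the filter [9–11]. In the Predictive Safety–Stability Filter (PS²F) of Yan et al. [1], a nominal MPC acts as a *copilot*. It supplies a Lyapunov function, which the commands of the *pilot* are then forced to decrease. Convergence holds for every pilot, but the limit is the equilibrium built into the copilot. In the navigation example of [1], the pilot has a different target, on the boundary of the safe set. The robot reaches it in simulation while the decrease condition is relaxed, although the theory guarantees only safety in that phase. This raises a basic question for modular safety: if the pilot would reach a safe goal on its own, can a filter keep it safe and let it converge, without being told the goal?

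We answer this question for fully actuated plants and pilots with an unknown quadratic Lyapunov function. The lower bounds apply to all causal filters.

1. For convex safe sets, the optimal settling time is bounded above and below in terms of the number of points needed to approximate a projection in all candidate norms at once (Theorem 1). For a half-space, trying oblique projections one after another is essentially optimal.
2. If only a bound on the condition number is known, there is a sharp threshold on the pilot's rate. Euclidean projection works below it, and every filter needs exponential time above it. The exact base is found for a half-space (Theorem 2).
3. A spherical obstacle can force exponential time even when the norm is known. The exact base is found in this case too (Theorem 3).

The filters constructed here keep the state safe and make it converge under arbitrary commands. They never modify a pilot of the given class whose own trajectory is safe.

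Several ingredients are classical. Indistinguishable instances are the standard tool of oracle complexity [12], and they give exponential lower bounds for Brouwer fixed points [13]. In contrast, fixed points of contractions in the Euclidean or maximum norm can be found with polynomially many queries [14, 15]. The difficulty here comes from restricting the queries to the safe set. Lipschitz extension has been used to construct worst-case operators in [16]. Searching a finite list of controllers with a falsification test follows switching adaptive control [17], and oblique projections are studied in [18]. To our knowledge, the covering characterisation, the threshold for all filters and the exact bases are new.

Section 2 formulates the problem. Section 3 gives the filter and the main theorems, Section 4 works through three cases, and Section 5 concludes. Propositions are proved in Appendix A and theorems in Appendix B.

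*Notation:* $|x|$ is the Euclidean norm, $|x|_P^2:=x^\top Px$, and $\operatorname{dist}_P$ is distance in the norm $|\cdot|_P$. A $P$-projection is a nearest point in this norm. For $\kappa\ge1$, let $\mathcal P_\kappa:=\{P=P^\top: I\preceq P\preceq\kappa I\}$. Throughout, $n\ge3$, and $C$ denotes a positive constant that depends only on $\rho$ and $\kappa$ and may change between occurrences.

## 2 Preliminaries

### 2.1 System Description

The plant is
$$x^+=f(x,u),\qquad x\in\mathbb X,$$
where the safe set $\mathbb X\subseteq\mathbb R^n$ is closed and non-empty.

**Assumption 1.** For every $x$, the map $f(x,\cdot):\mathbb R^n\to\mathbb R^n$ is a bijection.

A command is therefore equivalent to a proposed successor state. The pilot is a feedback law $u_{\rm ext}=\pi(x)$, which we identify with the map $F(x):=f(x,\pi(x))$. Fix $\rho\in(0,1)$, $\kappa\ge1$ and a non-empty set $\mathcal P\subseteq\mathcal P_\kappa$.

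**Assumption 2.** There are a goal $g\in\mathbb X$ and a matrix $P\in\mathcal P$ such that
$$|F(x)-g|_P\le\rho|x-g|_P\qquad\text{for all }x\in\mathbb R^n.\tag{1}$$

Such a pilot is called *admissible*. It is called *contracting* if $F$ is also $\rho$-Lipschitz in $|\cdot|_P$. Our upper bounds cover all admissible pilots, and our lower bounds use only contracting ones. Assumption 1 is in force throughout Section 3.

### 2.2 Filters Without Knowledge of the Goal

At time $k$, a *filter* receives the proposal $y(k)=F(x(k))$. It chooses $x(k+1)\in\mathbb X$ as a function of all states and proposals seen so far. It knows $f$, $\mathbb X$, $\rho$ and $\mathcal P$, but not $F$, $g$ or $P$. Its memory and computation are unrestricted, and it may override safe commands in order to probe the pilot. A *randomised* filter may also depend measurably on a random seed.

The *settling time* of a deterministic filter is the least $T$ such that
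$$|x(k)-g|\le\varepsilon|x(0)-g|\qquad\text{for all }k\ge T,$$
for every admissible pilot and every $x(0)\in\mathbb X$. Let $T^*(\varepsilon)$ be its minimum over all deterministic filters. Define
$$c:=\frac{\sqrt\kappa}{1-\rho},\qquad \varepsilon_0:=\frac1c,\qquad \rho_*:=\frac{2\sqrt\kappa}{\kappa+1},\qquad \Lambda(r):=\frac{r\sqrt\kappa-1}{\sqrt{1-r^2}},$$
and write $\Lambda:=\Lambda(\rho)$. If $\kappa>1$, then $\Lambda(\rho_*)=1$ and $\Lambda(\cdot)$ is strictly increasing on $[\rho_*,1)$.

We use the following known facts.

**Proposition 1.**

(a) (Kirszbraun [19]) A $\rho$-Lipschitz map from a subset of a Hilbert space into that space has a $\rho$-Lipschitz extension to the whole space.

(b) (Kantorovich; see [20]) If $P\in\mathcal P_\kappa$ and $|e|=1$, then $|e|_P\,|e|_{P^{-1}}\le1/\rho_*$.

(c) (Rogers [21]) There is an absolute constant $c_0$ such that, for $\lambda>1$, the unit ball of $\mathbb R^m$ can be covered by at most $c_0m^{5/2}\lambda^m$ balls of radius $1/\lambda$. Consequently, there is a set $\Xi$ of at most this many unit vectors such that every unit vector makes an acute angle of sine at most $1/\lambda$ with some member of $\Xi$.

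(d) Let $m\ge2$, let $\xi$ be uniform on the unit sphere of $\mathbb R^m$, and fix $w\ne0$. Then $\Pr[\sin\angle(\xi,w)\le s]\le s^{m-1}$ for $s\in[0,1]$.

## 3 Main Results

### 3.1 Approximate Projections and the Search Filter

For $r\in(0,1]$, call $z\in\mathbb X$ an *$r$-projection of $p$ for $P$* if
$$r\,|z-p|_P\le\operatorname{dist}_P(p,\mathbb X).$$
The *covering number* $\nu(r)$ is the least integer such that, for every $p\in\mathbb R^n$, some list of $\nu(r)$ points contains an $r$-projection of $p$ for each $P\in\mathcal P$. It depends only on $r$, $\mathbb X$ and $\mathcal P$.

The next two propositions show that $r=\rho$ is the accuracy that matters. More accurate projections preserve convergence. A filter that never visits a $\rho$-projection may learn nothing about the goal.

**Proposition 2.** Let $\mathbb X$ be convex, and let $z$ be an $r$-projection of $y$ for $P$. Then $|z-g|_P\le|y-g|_P/r$ for every $g\in\mathbb X$.

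**Proposition 3.** Let $\mathbb X$ be convex, $p\notin\mathbb X$, $g\in\mathbb X$ and $P\in\mathcal P$. Define the *decoy* $F_0$ and the set $Z$ by
$$F_0(x):=\rho^2x+(1-\rho^2)p,\qquad Z:=\{x:\rho|x-p|_P\ge|g-p|_P\}.$$
There is a contracting pilot with goal $g$ and matrix $P$ that equals $F_0$ on $Z$. Moreover, if $x_0$ is the Euclidean projection of $p$ onto $\mathbb X$, then $|x-g|>\varepsilon_0|x_0-g|$ for all $x\in Z$.

The decoy depends on neither $g$ nor $P$. It behaves like a pilot heading for the unsafe point $p$.

The filter for the upper bounds is given in Algorithm 1. A *trial* is a list $(\Pi_1,\dots,\Pi_L)$ of maps $\mathbb R^n\to\mathbb X$, and a *bank* is an ordered list of $B$ trials. The filter judges a trial by the observable residual $|y-x|$.

**Algorithm 1: Search filter.**

1. **Anchor.** Begin a new stage. Store the current state $x_a$ and proposal $y_a$, and set $h:=|y_a-x_a|$. If $h=0$, go to Step 4.
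2. **Trial.** Take the first trial not yet used in this stage, and set $y:=y_a$. For $i=1,\dots,L$:
   - Compute $z:=\Pi_i(y)$. If $|z-x_a|>3ch$, go to Step 3.
   - Move to $z$, which takes one time step, and let $y$ be the proposal received there.
   - If $|y-z|\le h/2$, go to Step 1.
3. **Repeat.** If an unused trial remains, go to Step 2.
4. **Hold.** Move to $x_a$ and stay there.

Call a bank *complete* if, for every admissible pilot and every $x_0\in\mathbb X$, the iterates $x_i=\Pi_i(F(x_{i-1}))$ of some trial satisfy
$$|x_i-g|_P\le2|x_0-g|_P\quad(1\le i\le L),\qquad |x_L-g|_P\le\frac{|x_0-g|_P}{4c}.\tag{2}$$

**Proposition 4.** Algorithm 1 has the following properties.

(a) For every sequence of proposals, the state remains in $\mathbb X$ and converges.

(b) If the bank is complete, then for every admissible pilot
$$|x(k)-g|\le8c\sqrt\kappa\;2^{-\lfloor k/(BL)\rfloor}\,|x(0)-g|.$$

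(c) Suppose that $\rho^L\le1/(4c)$ and that the maps of the first trial fix every point of $\mathbb X$. Then an admissible pilot whose unfiltered trajectory stays in $\mathbb X$ is never modified.

The last proposition describes approximate projections onto a half-space. It is the source of the constant $\Lambda$.

**Proposition 5.** Let $\mathbb X=\{x:e^\top x\le0\}$ with $|e|=1$, let $H:=e^\perp$, and let $\rho_*<r<1$.

(a) For each $P\in\mathcal P_\kappa$ there is a unit vector $\xi\in H$ with the following property. If $\xi'\in H$ is a unit vector and $\sin\angle(\xi,\xi')\le1/\Lambda(r)$, then $t\xi'$ is an $r$-projection of $e$ for $P$, for some $t\in[-\kappa,\kappa]$.

(b) For each unit vector $\xi\in H$ there is $P_\xi\in\mathcal P_\kappa$, depending continuously on $\xi$, with the following property. If $z$ is an $r$-projection of $e$ for $P_\xi$, then its component $z_H$ in $H$ is non-zero and $\sin\angle(\xi,z_H)\le1/\Lambda(r)$.

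### 3.2 Theoretical Analysis

We first allow an arbitrary convex safe set and arbitrary prior knowledge $\mathcal P$.

**Theorem 1.** Let $\mathbb X$ be convex, $\varepsilon\in(0,\varepsilon_0]$ and $r\in(\rho,1)$. Put
$$L:=\left\lceil\frac{\log(4c)}{\log(r/\rho)}\right\rceil,\qquad J:=\left\lceil\log_2\frac{8c\sqrt\kappa}{\varepsilon}\right\rceil.$$
Then
$$\nu(\rho)-1\;\le\;T^*(\varepsilon)\;\le\;JL\,\nu(r)^L.$$
If $\mathbb X$ is a half-space, the upper bound improves to $JL\,\nu(r)$.

Neither $J$ nor $L$ depends on $n$, $\mathbb X$ or the choice of $\mathcal P\subseteq\mathcal P_\kappa$. We next suppose that only the bound $\kappa$ is known.

**Theorem 2.** Let $\mathcal P=\mathcal P_\kappa$ and $\varepsilon\in(0,\varepsilon_0]$. Let $\mathbb X\ne\mathbb R^n$ be convex with non-empty interior.

(a) If $\rho<\rho_*$, the filter that replaces each proposal by its Euclidean projection onto $\mathbb X$ gives, for every admissible pilot,
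$$|x(k)-g|_P\le(\rho/\rho_*)^k\,|x(0)-g|_P.$$

(b) If $\rho>\rho_*$, then
$$\Lambda^{n-2}-1\le T^*(\varepsilon)\le C^n\log(2/\varepsilon).$$
Moreover, let $T\ge0$ be an integer and let $q>(T+1)\Lambda^{2-n}$. For every randomised filter, there are an initial state and a contracting pilot, with goal in the interior of $\mathbb X$, such that
$$\Pr\big[\,|x(k)-g|\le\varepsilon_0|x(0)-g|\text{ for some }k\le T\,\big]<q.$$

(c) If $\rho\ge\rho_*$ and $\mathbb X$ is a half-space, then
$$T^*(\varepsilon)\le Cn^{9/2}\Lambda^n\log(2/\varepsilon).$$
In particular, for a half-space and fixed $\kappa$, $\rho>\rho_*$ and $\varepsilon$,
$$\lim_{n\to\infty}T^*(\varepsilon)^{1/n}=\frac{\rho\sqrt\kappa-1}{\sqrt{1-\rho^2}}.$$

On a convex safe set, knowing $P$ removes the difficulty, by Proposition 2 with $r=1$. This is no longer true in the presence of an obstacle.

**Theorem 3.** Let $\mathbb X=\{x:|x|\ge1\}$, $\kappa=1$ and $\varepsilon\in(0,\varepsilon_0]$. Put $\Lambda_o:=1$ if $\rho\le1/\sqrt2$, and $\Lambda_o:=1/\big(2\rho\sqrt{1-\rho^2}\big)$ otherwise. Then
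$$\Lambda_o^{\,n-1}-1\le T^*(\varepsilon)\le Cn^{7/2}\Lambda_o^{\,n}\log(2/\varepsilon).$$

All upper bounds on $T^*$ in Theorems 1–3 are achieved by Algorithm 1, with banks for which all three parts of Proposition 4 apply.

**Remark 1.** On the pilots used in Theorem 2(b), the Euclidean projection filter stays for ever at an undesired boundary equilibrium. The theorem shows that no redesign can repair this in subexponential time for the whole class, unless the filter is given more information. The result therefore supports the choice in [1, 9, 10] of supplying the goal to the filter.

**Remark 2.** The information required can be counted. Take a half-space and $\rho>\rho_*$, and suppose that the filter first receives an arbitrary $b$-bit message about the pilot. Guessing the message at random and applying Theorem 2(b) gives $2^b(T+1)\ge\Lambda^{n-2}$ for its settling time $T$. Conversely, naming the right trial in the bank of Theorem 2(c) gives $T\le Cn\log(2/\varepsilon)$. Thus $n\log_2\Lambda\pm O(\log n)$ bits are necessary and sufficient for a settling time polynomial in $n$.

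## 4 Case Studies

### 4.1 Case Study 1: One Affine Constraint

Consider $x^+=x+u$ with $n=14$, as for two velocity-controlled arms with seven joints each. Impose one affine constraint and take $\kappa=4$, so that $\rho_*=0.8$. For $\rho=0.75$, Euclidean projection converges at rate $0.9375$ or faster.

For $\rho=0.99$, we have $\varepsilon_0=0.005$ and $\Lambda\approx6.95$. The unfiltered pilot reaches relative error $\varepsilon_0$ within 597 steps, and so does a safe filter that knows $P$. A filter that knows only $\rho$ and $\kappa$ needs more than $10^{10}$ steps in the worst case.

### 4.2 Case Study 2: Structural Prior Knowledge

Let $\mathbb X$ be an axis-aligned box with non-empty interior, and let $\mathcal P$ consist of the diagonal matrices in $\mathcal P_\kappa$. Clipping each coordinate gives the $P$-projection for all of these matrices. Hence $\nu(r)=1$, and clipping preserves the rate $\rho$ for every $\kappa$. If off-diagonal entries are allowed and $\rho>\rho_*$, the same box requires exponential time.

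### 4.3 Case Study 3: A Plant with Inertia

The lower bound also applies to some underactuated plants. Consider $q^+=q+v$ and $v^+=v+u$, with $q\in\mathbb X\subset\mathbb R^n$ and $\mathbb X$ as in Theorem 2. Since $x:=q+v$ is the next position, safety forces $x\in\mathbb X$ at all times. The pilot $u_{\rm ext}=F(x)-x-v$ proposes $x^+=F(x)$ and stabilises the rest state at $g$. Its commands reveal only values of $F$ on $\mathbb X$. The lower bound of Theorem 2(b) therefore holds for $x$, with $n$ the number of position coordinates.

## 5 Conclusions

For fully actuated plants and the safe sets considered here, a filter can preserve convergence to a goal that it has not been told, provided the pilot has a quadratic Lyapunov function with known bounds on its rate and conditioning. On convex sets, the worst-case cost changes from dimension-free to exponential at $\rho_*=2\sqrt\kappa/(\kappa+1)$. The exact exponential base has been found for a half-space, and for a spherical obstacle with a known Euclidean norm. The exact base for other convex sets, their behaviour at $\rho=\rho_*$, and matching upper bounds under underactuation or input constraints remain open.

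## Appendix A: Proof of Propositions

**Proof of Proposition 1.** Only (d) and the consequence in (c) need an argument.

For (c), let a unit vector $\xi$ lie within $1/\lambda<1$ of a centre $w$. Then $w^\top\xi>0$, and the distance from $\xi$ to the line $\mathbb Rw$ is at most $1/\lambda$. Normalising the non-zero centres gives $\Xi$.

For (d), the squared sine has density proportional to $t^{(m-3)/2}(1-t)^{-1/2}$ on $(0,1)$. Substituting $t=s^2\tau$ gives
$$\int_0^{s^2}t^{\frac{m-3}2}(1-t)^{-\frac12}dt\le s^{m-1}\int_0^1\tau^{\frac{m-3}2}(1-\tau)^{-\frac12}d\tau.\qquad\blacksquare$$

**Proof of Proposition 2.** Let $z^*$ be the $P$-projection of $y$, and put $D:=|y-z^*|_P$. By convexity, $|w-z^*|_P^2\le|w-y|_P^2-D^2$ for all $w\in\mathbb X$. Applying this to $z$ and to $g$, and then using the Cauchy–Schwarz inequality in $\mathbb R^2$, we obtain
$$|z-g|_P\le\sqrt{r^{-2}-1}\;D+\sqrt{|y-g|_P^2-D^2}\le|y-g|_P/r.\qquad\blacksquare$$

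**Proof of Proposition 3.** The vector $F_0(x)-g$ is a convex combination of $x-g$ and $p-g$. Expanding its norm gives
$$|F_0(x)-g|_P^2=\rho^2|x-g|_P^2+(1-\rho^2)\big(|g-p|_P^2-\rho^2|x-p|_P^2\big).$$
Hence $|F_0(x)-g|_P\le\rho|x-g|_P$ on $Z$. Since $g\ne p$ and $\rho<1$, we have $g\notin Z$. Define $F:=F_0$ on $Z$ and $F(g):=g$. The map $F_0$ is $\rho^2$-Lipschitz, so $F$ is $\rho$-Lipschitz on $Z\cup\{g\}$ in $|\cdot|_P$. Proposition 1(a) extends it to a contracting pilot.

For $x\in Z$, the triangle inequality gives $|x-g|_P\ge(\rho^{-1}-1)|g-p|_P$. Therefore
$$|x-g|\ge\frac{1-\rho}{\rho\sqrt\kappa}|g-p|>\varepsilon_0|g-p|\ge\varepsilon_0|x_0-g|.$$
The last step holds because the Euclidean projection is non-expansive and fixes $g$. $\blacksquare$

**Proof of Proposition 4.** (a) Every move is to a point of $\mathbb X$. Let $h_j$ be the residual at the anchor of stage $j=0,1,\dots$, so that $h_j\le2^{-j}h_0$. The trials of one stage take at most $BL$ steps. Every state visited in stage $j$, including the next anchor, lies within $3ch_j$ of the anchor. If there are infinitely many stages, the state is therefore a Cauchy sequence. Otherwise it is eventually constant.

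(b) By (1) and the triangle inequality,
$$|F(x)-x|\le2|x-g|_P,\qquad |x-g|_P\le c\,|F(x)-x|.\tag{3}$$
Thus $|x_a-g|_P\le ch$, and $h=0$ implies $x_a=g$. Suppose $h>0$, and consider a trial satisfying (2) with $x_0=x_a$. Its iterates lie within $3ch$ of $x_a$, so it is not abandoned. Its last residual is at most $2ch/(4c)=h/2$. Hence the stage ends with a new anchor, during this trial at the latest.

Unless $g$ has already been reached, stage $j$ therefore starts by time $jBL$. From then on, $|x-g|\le4c\,2^{-j}h_0$. By (3), $h_0\le2\sqrt\kappa\,|x(0)-g|$, which gives the claim.

(c) In each stage, the first trial follows the unfiltered trajectory. It satisfies (2), so it produces the next anchor, which again lies on that trajectory. If $h=0$, holding the state agrees with the pilot. $\blacksquare$

**Proof of Proposition 5.** A point $z$ lies in $\mathbb X$ exactly when $d:=e-z$ satisfies $e^\top d\ge1$. By homogeneity,
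$$\operatorname{dist}_P(e,\mathbb X)^2=\min\{|d|_P^2:e^\top d=1\}.\tag{4}$$

*Step 1: a rank-one family.* Let $P=\kappa I-vv^\top$ with $v=\alpha e+\beta\xi$, where $\xi\in H$ is a unit vector. Put
$$\delta:=\kappa-\alpha^2-\beta^2,\qquad\mu:=\kappa-\beta^2.$$
Assume $\delta\ge1$, which is equivalent to $P\in\mathcal P_\kappa$. For a unit vector $\xi'\in H$, write $\gamma:=\xi^\top\xi'$ and $s:=\sqrt{1-\gamma^2}$. The function
$$t\mapsto|e-t\xi'|_P^2=\kappa(1+t^2)-(\alpha-\beta\gamma t)^2$$
is minimised at $t=-\alpha\beta\gamma/(\kappa-\beta^2\gamma^2)\in[-\kappa,\kappa]$. Its minimum is
$$Q(s)=\kappa\,\frac{\delta+\beta^2s^2}{\mu+\beta^2s^2}.$$
Since $\delta\le\mu$, the function $Q$ is non-decreasing, and (4) equals $Q(0)$. The line $\mathbb R\xi'$ thus contains an $r$-projection of $e$ if and only if $r^2Q(s)\le Q(0)$. Rearranging, this condition becomes
$$s^2(\kappa-\mu)\Big(\frac{r^2}{\delta}-\frac1\mu\Big)\le1-r^2.\tag{5}$$
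By $\delta\ge1$ and the arithmetic–geometric mean inequality,
$$(\kappa-\mu)\Big(\frac{r^2}\delta-\frac1\mu\Big)\le r^2\kappa+1-\Big(r^2\mu+\frac\kappa\mu\Big)\le(r\sqrt\kappa-1)^2.\tag{6}$$
So (5) holds whenever $s\le1/\Lambda(r)$. This proves (a) for this family.

*Step 2: general $P$.* Let $d^*$ attain (4), and let $\eta$ be the minimum value, so that $Pd^*=\eta e$. Put $E:=\kappa I-P\succeq0$. Set $v:=Ed^*/\sqrt{d^{*\top}Ed^*}$, or $v:=0$ if $Ed^*=0$. The Cauchy–Schwarz inequality gives $vv^\top\preceq E$. Hence $P':=\kappa I-vv^\top$ satisfies $P\preceq P'\preceq\kappa I$.

Also $P'd^*=Pd^*=\eta e$, so $d^*$ attains (4) for $P'$ with the same value $\eta$. Every $r$-projection of $e$ for $P'$ is therefore one for $P$. Step 1, applied to $P'$, proves (a).

*Step 3: the extremal matrices.* Equality holds throughout (6) when $\delta=1$ and $\mu=\sqrt\kappa/r$. These values are realised by
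$$\alpha=\big(\sqrt\kappa/r-1\big)^{1/2},\qquad\beta=\big(\kappa-\sqrt\kappa/r\big)^{1/2},$$
which are real and positive because $1/\sqrt\kappa<\rho_*<r<1$. Let $P_\xi$ be the resulting matrix. For it, (5) is equivalent to $s\le1/\Lambda(r)$.

Let $z$ be an $r$-projection of $e$ for $P_\xi$, and put $\theta:=1-e^\top z\ge1$. Since $e-z=\theta(e-z_H/\theta)$, the point $z_H/\theta$ is also an $r$-projection. Thus every line through the origin in $H$ that contains $z_H$ has $s\le1/\Lambda(r)<1$. If $z_H$ were zero, a line orthogonal to $\xi$ would contradict this. Part (b) follows. $\blacksquare$

## Appendix B: Proof of Theorems

**Proof of Theorem 1.** *Lower bound.* Consider a filter with finite settling time $T$. A point $p\in\mathbb X$ is its own projection, so fix $p\notin\mathbb X$. Start the filter at the Euclidean projection of $p$, and run it against the decoy $F_0$. Denote the states by $\bar x(0),\dots,\bar x(T)$.

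Suppose that, for some $P\in\mathcal P$, none of them is a $\rho$-projection of $p$. Let $g$ be the $P$-projection of $p$. Then all these states lie in the set $Z$ of Proposition 3. By induction on time, the pilot of that proposition produces the same proposals and the same states up to time $T$. Hence $|x(T)-g|>\varepsilon_0|x(0)-g|$, a contradiction. The $T+1$ states therefore contain a $\rho$-projection of $p$ for every $P\in\mathcal P$, and $\nu(\rho)\le T+1$.

*Upper bound.* For each $y$, choose a list $\Pi^1(y),\dots,\Pi^{\nu(r)}(y)$ of points of $\mathbb X$ as in the definition of $\nu(r)$. If $y\in\mathbb X$, let all entries equal $y$. Take as the bank all $\nu(r)^L$ words of length $L$ in these maps.

For an admissible pilot and any starting point, some word selects an $r$-projection for $P$ at every step. By (1) and Proposition 2, its iterates satisfy $|x_i-g|_P\le(\rho/r)^i|x_0-g|_P$. The bank is thus complete, and Proposition 4(b) gives the bound.

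*Half-space.* Translate so that $\mathbb X=\{x:e^\top x\le0\}$ with $|e|=1$. Let $z_1,\dots,z_{\nu(r)}$ be a list for $p=e$, and define
$$\Pi^j(y):=y+\max\{e^\top y,0\}\,(z_j-e).$$
If $\theta:=e^\top y>0$, the map $x\mapsto y+\theta(x-e)$ sends $\mathbb X$ onto itself, $e$ to $y$, and $z_j$ to $\Pi^j(y)$. It multiplies all distances by $\theta$. An index $j$ that is suitable for $P$ at $e$ is therefore suitable for $P$ at every $y$. So the $\nu(r)$ constant words already form a complete bank. $\blacksquare$

**Proof of Theorem 2.** (a) Let $z$ be the Euclidean projection of $p\notin\mathbb X$, and write $p-z=De$ with $D>0$ and $|e|=1$. Every $x\in\mathbb X$ satisfies $e^\top(p-x)\ge D$. By Proposition 1(b),
$$\operatorname{dist}_P(p,\mathbb X)\ge D/|e|_{P^{-1}}\ge\rho_*D|e|_P=\rho_*|z-p|_P.$$
So $z$ is a $\rho_*$-projection for every $P\in\mathcal P_\kappa$. The claim follows from (1) and Proposition 2.

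(b) *Lower bound.* Choose $r\in(\rho_*,\rho)$ with $(T+1)\Lambda(r)^{2-n}<q$. The largest ball in $\mathbb X$ centred at a given interior point touches the boundary of $\mathbb X$. The problem is invariant under translations and dilations, so we may assume that
$$\{x:|x+Re|\le R\}\subseteq\mathbb X\subseteq\mathbb H:=\{x:e^\top x\le0\},$$
with $|e|=1$ and $R$ as large as we wish.

For a unit vector $\xi\perp e$, take $P_\xi$ from Proposition 5(b). Let $z_\xi$ be the $P_\xi$-projection of $e$ onto $\mathbb H$, and set
$$g_\xi:=e+(\rho/r)(z_\xi-e).$$
These points are bounded uniformly in $\xi$, and $e^\top g_\xi=1-\rho/r<0$. For large $R$, they all lie in the interior of $\mathbb X$.

Apply Proposition 3 with $p=e$, $g=g_\xi$ and $P=P_\xi$, obtaining a pilot $F_\xi$ and a set $Z_\xi$. Here $x_0=0$. A point $x\in\mathbb X\setminus Z_\xi$ satisfies
$$r|x-e|_{P_\xi}<\operatorname{dist}_{P_\xi}(e,\mathbb H).$$
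Let $\xi$ be uniform on the unit sphere of $e^\perp$. By Propositions 5(b) and 1(d), each fixed $x\in\mathbb X$ satisfies $\Pr[x\notin Z_\xi]\le\Lambda(r)^{2-n}$.

Run the filter from $x(0)=0$ against the decoy. The resulting states $\bar x(0),\dots,\bar x(T)$ depend on the seed but not on $\xi$. By the union bound and Fubini's theorem, there is a fixed $\xi$ for which the probability over the seed that some $\bar x(k)$ lies outside $Z_\xi$ is less than $q$. For all other seeds, $F_\xi$ generates the same states, and Proposition 3 gives $|x(k)-g_\xi|>\varepsilon_0|x(0)-g_\xi|$ for all $k\le T$.

This proves the statement for randomised filters. Taking $q=1$ shows that no deterministic filter has a settling time $T$ with $T+1<\Lambda^{n-2}$.

*Upper bound.* Take $r=(1+\rho)/2$ and $\gamma:=(r^{-1}-1)/\sqrt\kappa$. Let $p$ be at Euclidean distance $D>0$ from $\mathbb X$. Every $P$-projection of $p$ lies in $\mathbb X\cap\{x:|x-p|\le\sqrt\kappa D\}$. By comparing volumes, a maximal $\gamma D$-separated subset of this set has at most $(1+2\sqrt\kappa/\gamma)^n$ points. For each $P$, it contains a point $z$ with
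$$|z-p|_P\le\operatorname{dist}_P(p,\mathbb X)+\sqrt\kappa\,\gamma D\le\operatorname{dist}_P(p,\mathbb X)/r.$$
Thus $\nu(r)\le C^n$, and Theorem 1 applies with $L\le C$.

(c) Translate so that $\mathbb X=\{x:e^\top x\le0\}$, and put
$$r:=\rho+\frac{1-\rho}{2n},\qquad r':=\rho+\frac{1-\rho}{n}.$$
Let $\Xi\subset e^\perp$ be given by Proposition 1(c) with $\lambda=\Lambda(r')>1$. Let $G$ be a grid of at most $Cn$ points that approximates every point of $[-\kappa,\kappa]$ within $(1/r-1/r')/\sqrt\kappa$.

By Proposition 5(a), every $P$ has an $r'$-projection of $e$ of the form $t\xi'$, with $\xi'\in\Xi$ and $|t|\le\kappa$. Rounding $t$ to $G$ increases its $P$-distance from $e$ by at most $1/r-1/r'$. Since $\operatorname{dist}_P(e,\mathbb X)\ge1$, the rounded point is an $r$-projection. As in the proof of Theorem 1, a list for $e$ gives a list for every $p$. Hence
$$\nu(r)\le Cn^{7/2}\Lambda(r')^{n}.$$
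The function $\log\Lambda(\cdot)$ is Lipschitz on $[\rho,(1+\rho)/2]$, so $\Lambda(r')^n\le C\Lambda^n$. Finally, $L\le Cn$, and the half-space bound of Theorem 1 gives the result. $\blacksquare$

**Proof of Theorem 3.** *Lower bound.* We may assume $\rho>1/\sqrt2$. Put $b:=2\rho^2-1\in(0,\rho)$, and use the decoy $x\mapsto bx$. For a unit vector $g$,
$$\rho^2|x-g|^2-|bx-g|^2=(1-\rho^2)\big[(2b+1)|x|^2-2x^\top g-1\big].$$
This is non-negative on $Z_g:=\{x:|x|\ge1,\ x^\top g\le b|x|\}$. By Proposition 1(a), some contracting pilot with goal $g$ equals the decoy on $Z_g$. Points of $Z_g$ also satisfy $|x-g|^2\ge2-2b=4(1-\rho^2)$.

Start the filter at a unit vector and run it against the decoy up to time $T$. For uniformly random $g$, Proposition 1(d) shows that each visited state lies outside $Z_g$ with probability at most $(1-b^2)^{(n-1)/2}=\Lambda_o^{1-n}$. If $T+1<\Lambda_o^{n-1}$, some $Z_g$ therefore contains all these states. The corresponding pilot generates the same trajectory, and
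$$|x(T)-g|\ge2\sqrt{1-\rho^2}>2(1-\rho)\ge\varepsilon_0|x(0)-g|.$$

*Upper bound.* Put
$$\rho_1:=\max\{\rho,1/\sqrt2\},\qquad r:=\rho_1+\frac{1-\rho_1}{n},\qquad R:=2\sqrt{1-r^2}.$$
Then $R\ge1/C$ and $rR<1$. Let $\Pi$ be a nearest-point map onto $\mathbb X$. We claim that
$$|x-g|\le R\quad\Longrightarrow\quad|\Pi(F(x))-g|\le(\rho/r)|x-g|.\tag{7}$$
Let $y:=F(x)$, $s:=|y|$, $z:=\Pi(y)$ and $W:=(\rho/r)|x-g|\le R$. The case $s\ge1$ is immediate, so assume $s<1$. Since $|y-g|\le rW<1\le|g|$, we have $s>0$, and
$$|y-g|^2=s|z-g|^2+(1-s)(|g|^2-s).$$
If $|z-g|>W$, this would give
$$r^2W^2>sW^2+(1-s)^2\ge W^2-W^4/4\ge r^2W^2,$$
which is impossible. This proves (7).

Next take $\Xi\subset\mathbb R^n$ from Proposition 1(c) with $\lambda=1/(rR)$. It has at most $Cn^{5/2}\Lambda_o^n$ elements. For $\xi\in\Xi$, let $\Pi_\xi$ be the Euclidean projection onto the half-space $\{x:\xi^\top x\ge1\}\subset\mathbb X$.

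Some $\xi\in\Xi$ satisfies $\xi^\top g\ge\sqrt{1-r^2R^2}=2r^2-1$, so $g$ is within $R^2/2$ of its half-space. Comparing components along $\xi$ gives $|\Pi_\xi(y)-g|^2\le|y-g|^2+R^4/4$ for all $y$. The iterates of $\Pi_\xi\circ F$ therefore satisfy
$$|x_i-g|^2\le\rho^{2i}|x_0-g|^2+R^2\,\frac{1-r^2}{1-\rho^2},\qquad\text{where}\quad\frac{1-r^2}{1-\rho^2}\le1-\frac1{Cn}.\tag{8}$$

Let $K:=\lceil C_1n\rceil$, with $C_1$ sufficiently large depending only on $\rho$. The first trial of the bank applies $\Pi$ for $2K$ steps. For each $\xi\in\Xi$, a further trial applies $\Pi_\xi$ for $K$ steps and then $\Pi$ for $K$ steps. We verify (2) according to the size of $D:=|x_0-g|$.

- If $D\le R$, the first trial satisfies (2) by (7).
- If $D\ge8c^2$, we use $|\Pi(y)-y|\le1$. The first trial gives $|x_i-g|\le\rho^iD+c\le\rho^iD+D/(8c)$, which implies (2).
- If $R<D<8c^2$, take the trial for which (8) holds. Its first $K$ iterates stay within $2D$ of $g$, and $|x_K-g|\le R$. By (7), the remaining steps decrease the error to at most $R/(4c)\le D/(4c)$.

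The bank is complete, with $B\le Cn^{5/2}\Lambda_o^n$ and $L=2K\le Cn$. Proposition 4(b) gives the upper bound. $\blacksquare$
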